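\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\par\medskip}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\Et{\widetilde{\bf E}}
\def\Var{{\rm Var}}
\def\1{{\bf 1}}
\def\Pb{\overline\Phi}

\title{The price of shifting between suitable families of test martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of test martingales that increases with the hypothesized mean yields confidence upper bounds, valid at all sample sizes, for the mean of a random variable in $[0,1]$. Hendriks observed that one may shift to a new such family during sampling, by multiplication. Repeated shifts preserve the confidence level. We determine their effect on the precision.

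We consider iid samples with variance $\sigma^2>0$, and stages whose length is announced at their start and is at most $b_n=o(n)$ at time $n$. Under monotonicity conditions on $b_n$ and on the desired precision, a series test identifies the attainable precision up to a factor arbitrarily close to 1. The order $\sqrt{\log\log n/n}$ is never attainable. For $b_n=n/(\log n)^\beta$ with $0<\beta<1$, the threshold is
$$\bigl(\sqrt{1+\beta}-\sqrt{2\beta}\bigr)\,\sigma\sqrt{\log\log n/b_n}.$$
If each stage may instead report an arbitrary continuous increasing family of e-values at its end, the constant becomes $(1-\sqrt\beta)/\sqrt2$. For $\beta>1$ the attainable precision is the same as with stages of one observation.
\end{abstract}

\section{Introduction}

Our starting point is Hendriks \cite{H}, who uses test martingales to model an auditor gathering assurance from successive random samples. For each $\mu$ the auditor maintains a test martingale $\{M^\mu_k\}_k$ for $H_0:\E(T)\ge\mu$. The family is called \emph{suitable} if $M^\mu_k$ is continuous and increasing in $\mu$. The rejected values of $\mu$ then lie above a single point, which is a confidence upper bound. In \cite[Section 4]{H} the auditor is also allowed to start afresh at time $n$. She chooses a new suitable family $\{N^\mu_i\}$ for the coming observations and continues with
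\begin{equation}\label{shift}
M^\mu_{n+i}=M^\mu_n\,N^\mu_i .
\end{equation}
The result is again suitable. The same multiplication is known as optional continuation \cite{GHK}: each of a series of studies reports its evidence against every $\mu$, and the reports are multiplied. We ask how close the bound can come to $\E(T)$ when (\ref{shift}) is used again and again.

Without shifts the answer is known. The best order is $\sqrt{\log\log n/n}$, and it is reached by integrated test martingales; see Farrell \cite{F}, Robbins \cite{R}, Howard et al.\ \cite{HRMS} and Orabona and Jun \cite{OJ}. Shekhar and Ramdas \cite{SR} give further lower bounds. These hold for all confidence sequences, so they do not detect a loss due to shifting.

At the other extreme one shifts after every observation, so that each single factor increases with $\mu$. This is what the differential condition on $c(\mu)$ in \cite[Section 4]{H} ensures. It also holds for the one-sided processes behind the predictable plug-in and hedged bounds of Waudby-Smith and Ramdas \cite{WR}. For particular stakes, the plug-in bounds have width of order $\sqrt{\log n/n}$ up to iterated logarithms \cite[Section 3.3]{WR}, \cite{CR}. We know of no result on the best precision between these extremes.

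We treat stages of length at most $b_n=o(n)$, under the regularity conditions stated in Section \ref{stages}. Theorem \ref{main} gives a lower bound for every way of choosing the families, and a construction that matches it up to a factor arbitrarily close to 1. There is a transition near $b_n=n/\log n$. Stages of length $n/(\log n)^{1.01}$ are no better than stages of length 1. For stages of length $n/(\log n)^\beta$, $0<\beta<1$, the precision is governed by the length of one stage, and we find its exact constant. In the latter range the construction draws its evidence from the few stages with an unusually low sample mean, in a way reminiscent of sparse signal detection \cite{DJ}.

The lower bound rests on a simple observation. If a stage factor increases with $\mu$, a loss that it suffers at $\mu$ is also suffered at all smaller values, and these are the values that have to be rejected later. We measure the loss by expected square roots, as in Kakutani's theorem \cite{K}. For a single test martingale, a closely related criterion for ruin in terms of squared stakes is due to Wang, Agrawal and Ramdas \cite{WAR}.

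Throughout, $T_1,T_2,\ldots$ is an iid sample of $T$, with $0\le T\le1$, $\E(T)=\nu$ and $\Var(T)=\sigma^2>0$. We take $\mu$ and $\alpha$ in $(0,1)$. `Increasing' and `decreasing' are meant in the weak sense. We write $\Phi$ for the standard normal distribution function and $\Pb=1-\Phi$. The letters $c,C$ without index denote positive constants that may depend on the law of $T$ and on fixed parameters, but not on time.

We use the maximal lemma: a nonnegative supermartingale starting at 1 ever reaches $K$ with probability at most $1/K$. We also use the inequalities of Doob and Hoeffding, and the following two bounds. A sum of independent variables in $[0,K]$ with expectation $S$ is below $S/2$ with probability at most $e^{-S/(8K)}$ (Chernoff). The distribution function of the standardized sum of $T_1,\ldots,T_\ell$ differs from $\Phi$ by at most $1/(\sigma\sqrt\ell)$ (Berry--Esseen). Finally we need a standard fact about products.

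\begin{lemma}\label{product}
Let $Y_j>0$ be bounded variables adapted to a filtration $\{\mathcal F_j\}$, and suppose that $\sum_j\{|\E(Y_j-1\mid\mathcal F_{j-1})|+\Var(Y_j\mid\mathcal F_{j-1})\}<\infty$ a.s. Then $\prod_jY_j$ converges a.s.\ to a limit in $(0,\infty)$.
\end{lemma}
\begin{proof}
By martingale convergence, $\sum(Y_j-1)$ and $\sum(Y_j-1)^2$ converge a.s. Hence so does $\sum\log Y_j$.
\end{proof}

Section \ref{stages} defines the procedures and states the results. Section \ref{single} compares the gain and the loss in one stage. Section \ref{lower} adds these up to prove the lower bound, and Section \ref{upper} gives the matching construction.

\section{Sampling in stages}\label{stages}

Let $b_n\ge1$, $n\ge0$, be an increasing sequence. A \emph{procedure} divides the sample into stages. Stage $j$ starts at time $n_j$, with $n_0=0$, and consists of the next $\ell_j=n_{j+1}-n_j$ observations. At time $n_j$ the investigator chooses the length $\ell_j$, with $1\le\ell_j\le b_{n_j}$, and the factors for this stage. Both choices are measurable functions of $T_1,\ldots,T_{n_j}$, and the length is the same for all $\mu$. When we discuss one stage, we renumber its observations as $T_1,\ldots,T_\ell$. There are two types of procedure, indexed by $d=1,2$. Both start with $M_0^\mu=1$.

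\begin{itemize}
\item \emph{Type 1 (shifts).} Each stage uses test martingales of the form introduced in \cite{H},
\begin{equation}\label{form}
N_0^\mu=1,\qquad N^\mu_i=N^\mu_{i-1}\Bigl(1-c_{i-1}\frac{T_i-\mu}{1-\mu}\Bigr),
\end{equation}
where $c_{i-1}\in[0,1]$ may depend on $\mu$ and on all earlier observations. We require that $N_i^\mu$ is continuous and increasing in $\mu$, for all $i\le\ell$ and all data. The process $M^\mu$ is updated by (\ref{shift}).
\item \emph{Type 2 (batches).} At the end of each stage $M^\mu$ is multiplied by a factor $N^\mu\ge0$ that is continuous and increasing in $\mu$ for all data. The only other requirement is that $N^\mu$ is an e-value: given the past, $\E(N^\mu)\le1$ whenever the stage is an iid sample from a law on $[0,1]$ with mean at least $\mu$.
\end{itemize}
For both types we use the best bound found so far,
$$U_n=\inf\{\mu:\max_{k\le n}M_k^\mu\ge1/\alpha\},\qquad\inf\emptyset=1 .$$
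Then $U_n\le\mu$ if and only if $M^\mu$ has reached $1/\alpha$ by time $n$. By the maximal lemma, $\P\{\forall n:\nu<U_n\}\ge1-\alpha$.

We compare $U_n-\nu$ with $\sigma w_n$, for a deterministic sequence $w_n$. Put $m_n=n/b_n$. We assume the following for all large $n$:
\begin{equation}\label{reg}
m_n\uparrow\infty,\qquad w_n\text{ decreases},\qquad \sqrt n\,w_n\text{ increases},\qquad 1\le\sqrt n\,w_n\le\log n .
\end{equation}
The last restriction excludes little, since $w_n=\log n/\sqrt n$ will always be attainable.

We call $w$ \emph{attainable} (for type $d$) if there is one procedure such that, for every $\alpha$ and every law with $\sigma>0$,
$$\P\{U_n\le\nu+\sigma w_n\text{ for all large }n\}=1 .$$
We call $w$ \emph{out of reach} if, for every procedure, every $\alpha$ and every law with $\sigma>0$,
$$\liminf_{n\to\infty}\P\{U_n\le\nu+\sigma w_n\}\le\alpha .$$
In that case $U_n>\nu+\sigma w_n$ infinitely often with probability at least $1-\alpha$, even if the procedure was designed for the true law. Define, for large $n$,
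$$\theta_n=w_n\sqrt{b_n},\qquad x_n=\sqrt{2\log m_n},\qquad
\rho_n(t)=\frac{\exp\{-t\,(d\,\theta_n^2+2\theta_nx_n)\}}{n\,w_n^2}.$$

\begin{theorem}\label{main}
Assume (\ref{reg}) and consider procedures of type $d\in\{1,2\}$.
\begin{itemize}
\item[(a)] If $\sum_n\rho_n(t)/n=\infty$ for some $t>1$, then $w$ is out of reach.
\item[(b)] If $\sum_n\rho_n(t)/n<\infty$ for some $t\in(0,1)$, then $w$ is attainable.
\end{itemize}
\end{theorem}

Multiplying $w$ by a constant $K>1$ multiplies $d\theta_n^2+2\theta_nx_n$ by at least $K$. So the series with $t=1$ decides the question up to a factor arbitrarily close to 1 in $w$.

\begin{corollary}\label{cor}
Suppose $m_n\uparrow\infty$.
\begin{itemize}
\item[(i)] For both types and every $K>0$, $w_n=K\sqrt{\log\log n/n}$ is out of reach.
\item[(ii)] Suppose $\log m_n/\log\log n\to\beta\in[0,1)$ and $b_n/\log\log n$ eventually increases. Then $w_n=\gamma\sqrt{\log\log n/b_n}$ is attainable if $\gamma>\gamma_d$ and out of reach if $0<\gamma<\gamma_d$, where
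$$\gamma_1=\sqrt{1+\beta}-\sqrt{2\beta},\qquad\gamma_2=\frac{1-\sqrt\beta}{\sqrt2}.$$
\item[(iii)] Suppose $m_n\ge(\log n)^\beta$ for some $\beta>1$ and all large $n$. For both types, a sequence $w$ satisfying (\ref{reg}) is attainable if $\sum_n(nw_n)^{-2}<\infty$, and out of reach otherwise.
\end{itemize}
\end{corollary}
\begin{proof}
In (i) we have $\theta_n^2+\theta_nx_n=o(\log\log n)$, so $\rho_n(2)=(\log n)^{-o(1)}$. In (ii),
$$\rho_n(t)=(\log n)^{-\beta-t(d\gamma^2+2\gamma\sqrt{2\beta})+o(1)},$$
and $\gamma_d$ is the positive root of $\beta+d\gamma^2+2\gamma\sqrt{2\beta}=1$. In (iii) the convergent case follows from $\rho_n(t)/n\le(nw_n)^{-2}$. In the divergent case take $1<\beta'<\beta$. The terms with $nw_n^2>(\log n)^{\beta'}$ have a finite sum. Along the other terms $\theta_n^2+\theta_nx_n\to0$, so $\sum\rho_n(2)/n=\infty$.
\end{proof}

Notice that $\gamma_2<\gamma_1$. In the range (ii), general batch factors are therefore strictly more precise than suitable families. Part (iii) includes $b_n=1$, and shows for example that $\sqrt{\log n\,\log\log n/n}$ is out of reach throughout its range.

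\begin{remark}
The condition $b_n=o(n)$ in (i) is needed: stages that double the sample size attain the order $\sqrt{\log\log n/n}$.
\end{remark}
This follows from the usual stitching argument (cf.\ \cite{HRMS}). On the stage $(2^j,2^{j+1}]$ use
$$N_i^\mu=1-(j+2)^{-2}+(j+2)^{-2}\prod_{l\le i}(1+\lambda_j(\mu-T_l)),$$
with $\lambda_j^2=\min\{1/4,\,2^{-j}\log(j+2)\}$. By Hoeffding's inequality, the stage mean is a.s.\ eventually at most $\nu+\lambda_j$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the stage factor at $\mu=\nu+5\lambda_j$ is then at least $j+2$. The product of the earlier factors is at least $1/2$.

\begin{remark}
The lower bound concerns monotonicity of each stage factor. An integrated test martingale that is never restarted escapes it, because its ratios $M^\mu_{n+\ell}/M^\mu_n$ need not increase with $\mu$. On the other hand, extra unannounced shifts inside a stage are covered, since they leave the family of that stage suitable.
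\end{remark}

\section{Behavior of a single stage}\label{single}

We fix the past and consider one stage of length $\ell$, with $\mathcal F_i=\sigma(T_1,\ldots,T_i)$. Put $X_i=(T_i-\nu)/\sigma$. For $0<w\le\sigma/2$ let
$$\mu=\nu+\sigma w,\qquad\theta=w\sqrt\ell .$$
Then $|wX_i|\le1/2$. Giving each observation the density $1+wX_i$ with respect to the true law defines an iid law with mean $\mu$. We write $\Et$ for its expectation. For $y\ge1$ let
$$L(i,i')=\prod_{i<l\le i'}(1+wX_l)^{-1},\qquad G=\{L(i,i')\le y\text{ for all }0\le i\le i'\le\ell\}.$$

\subsubsection*{Gain and loss}

For type 2 put $g=N^\mu$. For type 1, suppose given stopping times $\tau=\tau(\mu)\le\ell$ that decrease with $\mu$, and put $g=N^\mu_\tau$. The next lemma bounds the expected gain of $g$ in terms of a loss $\kappa$. It is essential that this loss can only grow as $\mu$ moves down towards $\nu$.

\begin{lemma}\label{gain}
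There is a decreasing function $\kappa=\kappa(\mu)\in[0,1]$ such that, for all $w$ and $y$ as above,
$$\E(g\1_G)\le1+\delta,\qquad\E(\sqrt g\,\1_G)\le1-\kappa+\delta,$$
where
$$\delta=C\bigl(y\,\theta\,e^{(d-1)\theta^2/2}\sqrt\kappa+(y-1)\kappa\bigr)$$
and $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}[Proof for type 2]
Let
$$\kappa=\min\{1-\E\sqrt f:\ 0\le f\le g,\ \E(f)\le1\}.$$
This decreases with $\mu$, because $g$ increases. The minimum is attained at $f=g$ if $\E(g)\le1$. Otherwise it is attained at $f=g\wedge K$ with $\E(g\wedge K)=1$, since $g\wedge K$ maximizes $\sqrt u-u/(2\sqrt K)$ over $u\in[0,g]$. In particular $\kappa$ depends measurably on the past.

For this $f$ put $u=\sqrt f-1$ and $f'=f\wedge2$. Then $\E(u)=-\kappa$ and $\E(u^2)\le2\kappa$. Pointwise, $|f'-1|\le3|u|$ and $f'-1\ge2u-u^2$. The latter gives $0\le1-\E(f')\le4\kappa$. The density $\prod_i(1+wX_i)$ has variance $(1+w^2)^\ell-1\le\theta^2e^{\theta^2}$, so by Cauchy--Schwarz
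$$|\Et(f')-\E(f')|\le5\,\theta e^{\theta^2/2}\sqrt\kappa .$$
Since $g\ge f'$ and $\Et(g)\le1$,
\begin{align*}
\E(g\1_G)&\le\E(f')+y\,\Et(g-f')\le\E(f')+y\,(1-\Et(f'))\\
&\le1+4(y-1)\kappa+5y\,\theta e^{\theta^2/2}\sqrt\kappa\le1+\delta .
\end{align*}
Thus $g\1_G/(1+\delta)$ is a competitor in the definition of $\kappa$. It follows that $\E(\sqrt g\,\1_G)\le\sqrt{1+\delta}\,(1-\kappa)\le1-\kappa+\delta$.
\end{proof}

\begin{proof}[Proof for type 1]
Put $f_i=N_i^\nu$ and $h_i=N_i^\mu-f_i\ge0$. By (\ref{form}), $f_i=f_{i-1}-s_iX_i$ with $s_i\ge0$ predictable. Let $\xi$ be the minimum of $\tau$ and the first time that $f_i\ge2$. Then $f_\xi\le B:=2/(1-\nu)$ and $\E(f_\xi)=1$. Define
$$v=\E(f_\xi-1)^2=\E\sum_{i\le\xi}s_i^2,\qquad\kappa=\frac v{16B}.$$
We have $v\le B$, and $v$ decreases with $\mu$ because $\xi$ does. Also $\P\{\xi<\tau\}\le\P\{f_\xi\ge2\}\le v$.

We use the following change of measure. Let $r_i\ge0$ be adapted with $\Et(r_i\mid\mathcal F_{i-1})=1$, and let $\zeta\le\zeta'\le\ell$ be stopping times. Since $\1_G\le y/L(\zeta,\zeta')$,
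\begin{equation}\label{change}
\E\Bigl(\1_G\prod_{\zeta<i\le\zeta'}r_i\Bigm|\mathcal F_\zeta\Bigr)\le y .
\end{equation}
Under the tilted law $N^\mu$ is a martingale and $X_i$ has mean $w$. Hence $\Et(h_i\mid\mathcal F_{i-1})=h_{i-1}+ws_i$. We may therefore write $h_i=(h_{i-1}+ws_i)r_i$ with $r_i$ as above, taking $r_i=1$ if the bracket vanishes. As $h_0=0$,
$$h_\xi=\sum_{i\le\xi}w\,s_i\,r_ir_{i+1}\cdots r_\xi .$$
Let $R$ be the product of the factors of $N^\mu$ at the times in $(\xi,\tau]$, so that $g=(f_\xi+h_\xi)R$. These factors also have conditional mean 1 under the tilted law. Applying (\ref{change}) to each term of the sum, with or without $R$, gives
\begin{equation}\label{hbound}
\max\{\E(h_\xi\1_G),\ \E(h_\xi R\1_G)\}\le y\,w\,\E\sum_{i\le\xi}s_i\le y\,\theta\sqrt v .
\end{equation}
Moreover $R=1$ unless $\xi<\tau$, and $\E(R\1_G\mid\mathcal F_\xi)\le y$. Therefore
$$\E(g\1_G)\le1+(y-1)Bv+y\theta\sqrt v .$$

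For the second claim put $H=(1+\sqrt{f_\xi})^2/4$. Then $\max(\sqrt{f_\xi},1/4)\le H\le B$, so $\sqrt{f_\xi+h_\xi}\le H+2h_\xi$ and
$$\sqrt g\le H\sqrt R+h_\xi(1+R).$$
Further,
$$H=\frac{1+f_\xi}2-\frac{(1-\sqrt{f_\xi})^2}4\le\frac{1+f_\xi}2-\frac{(f_\xi-1)^2}{16B},$$
so $\E(H)\le1-\kappa$. With $\E(\sqrt R\,\1_G\mid\mathcal F_\xi)\le\sqrt y\le y$ and (\ref{hbound}) we obtain
$\E(\sqrt g\,\1_G)\le1-\kappa+(y-1)Bv+2y\theta\sqrt v$.
\end{proof}

\subsubsection*{Choice of the threshold $y$}

We want $G$ to hold in all stages up to time $n$ with high probability. The following bound is of the kind familiar for scan statistics.

\begin{lemma}\label{scan}
Fix $1<t\le2$. Let $n$ be large, $w=w_n$, $1\le\ell\le b_n$ and $x=\sqrt{2\log(n/\ell)}$. There is $y=y(n,\ell)\ge1$ such that
$$\P(G^c)\le4(\ell/n)^t,\qquad y\le2\,e^{t(\theta^2/2+\theta x)},\qquad y-1\le C\,y\,\theta x .$$
\end{lemma}
\begin{proof}
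Let $p=x/\theta$ and $L_i^*=\max_{l\le i}L(l,i)$. By Jensen's inequality, negative powers of $1+wX_1$ have mean at least 1. Hence $(L_i^*)^p$ is a submartingale, and $L(\ell-i,\ell)^{p/2}$ is a submartingale for the reversed sample. Doob's maximal inequality for the first and his $L^2$ inequality for the second give
$$\P(G^c)\le y^{-p}\,\E\bigl((L_\ell^*)^p\bigr)\le4\,y^{-p}\bigl(\E(1+wX_1)^{-p}\bigr)^\ell .$$

Suppose $\ell\ge\sqrt n$. Then $pw=x/\sqrt\ell\to0$ uniformly, and Taylor's formula gives
$$\E(1+wX_1)^{-p}\le1+\tfrac12p(p+1)w^2(1-w/\sigma)^{-p-2}\le\exp\{\tfrac12t\,p(p+1)w^2\}.$$
With $y=e^{t(\theta^2/2+\theta x)}$ we find $\P(G^c)\le4e^{-tx^2/2}=4(\ell/n)^t$.

Suppose $\ell<\sqrt n$. Then $\theta x\to0$ uniformly, and $\theta\le1\le x$. The variable $-\log(1+wX_1)$ has mean at most $w^2$ and lies in an interval of length $2w/\sigma$. By Hoeffding's lemma,
$$\bigl(\E(1+wX_1)^{-p}\bigr)^\ell\le\exp\{\theta x+x^2/(2\sigma^2)\}.$$
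With $y=\exp\{(2+\sigma^{-2})\theta x\}\le2$ we find $\P(G^c)\le4e^{-x^2}\le4(\ell/n)^t$.

In both cases $y-1\le y\min(1,\log y)\le Cy\theta x$, because $x\ge1$.
\end{proof}

\section{Limits on the precision}\label{lower}

We now add up the gains over all stages. Divergence of the series will provide times at which the accumulated gain is negligible compared with one plus the accumulated loss. The summation is a dyadic form of Hardy's inequality.

\medskip
\begin{proof}[Proof of Theorem \ref{main}(a)]
We may assume $t\le2$. Fix a large $k_0$. For $k\ge k_0$ let $n(k)$ maximize $\rho_n(t)$ over $2^{k-1}<n\le2^k$, and put
$$r_k=\rho_{n(k)}(t),\qquad\mu_k=\nu+\sigma w_{n(k)} .$$
Then $\sum r_k=\infty$ and $\mu_k$ decreases. Let $I_k=\{j:n_j<n(k)\}$ and $I_{k_0-1}=\emptyset$. The stages in $I_k$ have length at most $b_{n(k)}$, and total length at most $2n(k)$.

For type 1 we stop $M^\mu$ when it first reaches $1/\alpha$. In each stage, $\tau(\mu)$ is the number of observations used by the stopped process. It decreases with $\mu$, because $M^\mu$ increases. For both types we apply Lemma \ref{gain} to stage $j\in I_k$ at $\mu_k$, with $y=y(n(k),\ell_j)$ from Lemma \ref{scan}. This gives $g_{jk}$, $G_{jk}$, $\kappa_{jk}$ and $\delta_{jk}$. The last two are known at the start of the stage, and $\kappa_{jk}$ increases with $k$.

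Write $n=n(k)$ and $a_j=\ell_j/n$. In stage $j$ we have $\theta=w_n\sqrt{na_j}$ and $x=\sqrt{2\log(1/a_j)}$. Since $a\log(1/a)$ increases on $(0,1/e]$, we have $\theta\le\theta_n$ and $\theta x\le\theta_nx_n$. Also $x\sqrt{a_j}\le Ca_j^{1/3}$. The two lemmas therefore give
\begin{equation}\label{delta}
\delta_{jk}\le C\,r_k^{-1/2}\bigl(a_j^{1/2}\kappa_{jk}^{1/2}+a_j^{1/3}\kappa_{jk}^{2/3}\bigr).
\end{equation}

Define $V_k=\sum_{j\in I_k}\kappa_{jk}$, which increases with $k$, and
$$\Delta_k=\int_{V_{k-1}}^{V_k}(1+u)^{-5/3}du,\qquad
Z_k=\sum_{i=k_0}^k2^{-(k-i)/3}(\Delta_i+\cdots+\Delta_k)^{1/2}.$$
On every path $\sum\Delta_k\le3/2$. By Cauchy--Schwarz,
$$\sum_kZ_k^2\le C\sum_{l\ge0}(l+1)2^{-l/3}\sum_k\Delta_k\le C .$$
Since $\sum r_k=\infty$, there is a deterministic subsequence along which
\begin{equation}\label{subseq}
\E(Z_k^2)/r_k\to0 .
\end{equation}

We claim that for all $j\in I_k$,
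\begin{equation}\label{sum}
\sum_{l\le j}\delta_{lk}\le C\,r_k^{-1/2}Z_k\,(1+W),\qquad\text{where }W=\sum_{l\le j}\kappa_{lk}.
\end{equation}
Let $v_i$ be the part of $W$ that comes from $I_i\setminus I_{i-1}$. The $a_l$ of these stages sum to at most $C2^{-(k-i)}$. By (\ref{delta}) and H\"older's inequality, their contribution to the left side of (\ref{sum}) is at most
$$C\,r_k^{-1/2}2^{-(k-i)/3}(v_i^{1/2}+v_i^{2/3})\le
C\,r_k^{-1/2}2^{-(k-i)/3}(1+W)\Bigl(\frac{v_i}{(1+W)^{5/3}}\Bigr)^{1/2}.$$
If $v_i>0$, all stages in $I_{i-1}$ precede $j$. Because $\kappa_{l,i-1}\le\kappa_{lk}$, we then have $V_{i-1}+v_i\le W\le V_k$. Hence $v_i(1+W)^{-5/3}\le\Delta_i+\cdots+\Delta_k$, and (\ref{sum}) follows.

Finally fix $0<\eta<1$. By Lemma \ref{gain} and H\"older's inequality, each stage satisfies, given its past,
$$\E(g^{1-\eta/2}\1_G)\le(1+\delta)^{1-\eta}(1-\kappa+\delta)^\eta\le e^{\delta-\eta\kappa}.$$
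So
$$Y_j=\prod_{l\le j,\ l\in I_k}g_{lk}^{1-\eta/2}\,\1_{G_{lk}}\,e^{\eta\kappa_{lk}-\delta_{lk}}$$
is a nonnegative supermartingale with initial value 1. If $U_{n(k)}\le\mu_k$, then $\prod_{l\le j}g_{lk}\ge1/\alpha$ for some $j\in I_k$. If in addition all $G_{lk}$ occur and $Cr_k^{-1/2}Z_k\le\eta$, then (\ref{sum}) gives $Y_j\ge\alpha^{-(1-\eta/2)}e^{-\eta}$. By Lemma \ref{scan}, the probability that some $G_{lk}$ fails is at most $4\,\E\sum_{l\in I_k}a_l^t\le8m_{n(k)}^{1-t}$. The maximal lemma now yields
$$\P\{U_{n(k)}\le\mu_k\}\le\alpha^{1-\eta/2}e^\eta+8m_{n(k)}^{1-t}+\frac{C\,\E(Z_k^2)}{\eta^2r_k}.$$
Let $k\to\infty$ along the subsequence (\ref{subseq}), and then let $\eta\downarrow0$.
\end{proof}

\section{Construction of confidence bounds}\label{upper}

To prove Theorem \ref{main}(b), we let each stage make a small bet that is fair at a value $a$ slightly above $\nu$. Under a hypothesis $\mu>a$ this bet has negative expected gain, so it leaves some capital free. The free capital goes into a second, much riskier bet. The second bet only adds a nonnegative term for $\mu>a$. It therefore preserves monotonicity and causes no loss at $\nu$. The construction is asymptotic and is not tuned for practical sample sizes.

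\subsubsection*{Windows and estimates}

Suppose $\sum\rho_n(t)/n<\infty$, and choose $0<\varepsilon<1/100$ with $t(1+3\varepsilon)\le1-14\varepsilon$. Up to a large deterministic time, all factors equal 1. After that we group the stages into \emph{windows}. The window that starts at time $n$ consists of $\lceil\varepsilon m_n\rceil$ stages of length $\ell=\lfloor b_n\rfloor$. It ends at a time $n'$ with
$$1+\varepsilon/2\le n'/n\le1+2\varepsilon .$$
We write $w,m,\theta,x$ for the values at $n$, and $\rho=\rho_n(1-14\varepsilon)$. All parameters are fixed at the start of the window, so that its stages are conditionally iid. Limits are taken along the windows.

For $n\le i<n'$, (\ref{reg}) gives $iw_i^2\le(1+2\varepsilon)nw^2$, $\theta_i^2\le(1+2\varepsilon)\theta^2$ and $x_i=(1+o(1))x$. Thus $\rho_i(t)\ge\rho/2$, and $\rho$ is summable over the windows. Choose deterministic numbers $A=A_n$ such that
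\begin{equation}\label{A}
1\le A\le x,\qquad A\to\infty,\qquad\sum_{\rm windows}A^2\rho<\infty .
\end{equation}
We have $nw^2=m\theta^2$ and $\theta^2+\theta x=o(nw^2)$. Hence $\rho\to0$ forces $nw^2\to\infty$, and
\begin{equation}\label{rho}
\log(1/\rho)=o(nw^2),\qquad\log(1/\rho)\le4(\theta^2+x^2).
\end{equation}

Let $\overline T_n$ be the mean of the first $n$ observations. Let $\hat\sigma$ be the maximum of their standard deviation and $1/\log n$, and put $a=\overline T_n+\varepsilon\hat\sigma w$. By Hoeffding's inequality, (\ref{rho}) and the Borel--Cantelli lemma, a.s.\ all but finitely many windows satisfy
\begin{equation}\label{good}
\nu\le a\le\nu+2\varepsilon\sigma w,\qquad|\hat\sigma^2-\sigma^2|\le n^{-1/3}.
\end{equation}
The value to be rejected in the window, and the order of the capital to be freed in each stage, are
$$\mu_*=\nu+(1-2\varepsilon)\sigma w,\qquad p=\frac Am\exp\{-(1-12\varepsilon)(\theta^2/2+\theta x)\}.$$
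The value $\mu_*$ is used only in the analysis.

\subsubsection*{The second bet}

Let $\ell_0=\lceil\varepsilon\ell\rceil$ and $\ell_1=\ell-\ell_0$. In each stage put
$$J_i^\mu=\prod_{\ell_0<l\le i}(1+\lambda(\mu-T_l)),\qquad J=J_\ell^{\mu_*}.$$

\begin{lemma}\label{second}
One can choose $\lambda\in[0,1/2]$ at the start of each window, without knowing the law of $T$, such that the sum of $\log(1+pJ)$ over the stages of the window tends to infinity a.s.
\end{lemma}
\begin{proof}
If $\theta^2+\theta x\le1$, take $\lambda=0$. The sum is then at least $\varepsilon m\log(1+A/(em))\ge cA$.

In the other windows, $\theta\le\log n/\sqrt m$ implies $m\le\log^3n$, so $\ell\ge n/(2\log^3n)$. We take $\lambda=z/(\hat\sigma\sqrt{\ell_1})$, with $0<z\le\theta+x\le2\log n$ specified below. Then $\lambda\le1/2$ for large $n$, whatever the data. Condition on a past that satisfies (\ref{good}), and put $\theta'=(1-3\varepsilon)\theta$. Summing over $\ell_0<l\le\ell$,
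$$\log J=\lambda\ell_1(\mu_*-\nu)+z\,\frac{\sum(\nu-T_l)}{\hat\sigma\sqrt{\ell_1}}-\frac{\lambda^2}2\sum(\mu_*-T_l)^2+O(\lambda^3\ell).$$
The first term is at least $z\theta'$, and the remainder tends to 0. By Berry--Esseen, the distribution function of the fraction in the second term is within $O(n^{-1/3})$ of $\Phi$. By Chebyshev's inequality, the average of the squares is $\sigma^2+O(n^{-1/4})$ outside an event of probability $O(\sqrt n/\ell)$. The third term is then $-z^2/2+o(1)$. So for large $n$ and all $u$,
\begin{equation}\label{tail}
\P\{J\ge\psi(u)\}\ge\Pb(u)-n^{-1/5},\qquad\psi(u)=\exp(z\theta'+zu-z^2/2-1).
\end{equation}

\emph{Case $x\ge\varepsilon\theta$.} Put $u_0=(1-\varepsilon)x$, $z=\theta'+u_0$ and $\Lambda=\exp(\theta'^2/2+\theta'u_0-\theta')$. For large $n$ we have $\theta'\le\varepsilon\theta x$, and hence $p\ge A/(m\Lambda)$. Since $\theta'\le x/\varepsilon=o(\log m)$, we also have
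$$\psi(u_0)=\Lambda\exp(u_0^2/2+\theta'-1)\le\Lambda\,m^{1-\varepsilon}.$$
On $[u_0-1,u_0]$,
$$\psi(u)e^{-u^2/2}=\exp\{z\theta'-(z-u)^2/2-1\}\ge c\Lambda .$$
Integrating the tail bound (\ref{tail}) gives
$$\E\min(J,\psi(u_0))\ge\int_{u_0-1}^{u_0}\psi\,d\Phi-n^{-1/5}\psi(u_0)\ge c\Lambda .$$
So the variables $Y=\min(J/\Lambda,m^{1-\varepsilon})$, one for each stage, have mean at least $c$. By Chernoff's bound their sum is at least $cm$, except with probability $\exp(-cm^\varepsilon)$. This probability is eventually at most $\rho$, by (\ref{rho}) and $\theta^2+x^2=O(\log m)$. Since $pJ\ge AY/m$ and $AY/m\le1$, we have $\log(1+pJ)\ge AY/(2m)$. The sum in the lemma is thus at least $cA$.

\emph{Case $x<\varepsilon\theta$.} Here $\theta\to\infty$. Take $z=\theta'$ and $u=-\varepsilon\theta$. Then
$$\log\psi(u)\ge(\tfrac12-4\varepsilon)\theta^2-1,\qquad\log(p/A)\ge-(\tfrac12-5\varepsilon+\tfrac12\varepsilon^2)\theta^2,$$
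so $p\psi(u)\ge A$ for large $n$. By (\ref{tail}), each stage has $pJ<A$ with probability at most $e^{-\varepsilon^2\theta^2/2}+n^{-1/5}$. The probability that this happens in all stages is eventually at most
$$(2e^{-\varepsilon^2\theta^2/2})^{\varepsilon m}+2n^{-1/5}\le\rho+2n^{-1/5},$$
by (\ref{rho}) and $m\to\infty$. Otherwise the sum is at least $\log(1+A)$.

The exceptional probabilities are summable over the windows, and $A\to\infty$.
\end{proof}

\subsubsection*{The stage factors}

For type 1 we write $N^\mu=N^\mu_\ell$ for the factor of the whole stage.

\begin{lemma}\label{first}
There are stage factors of type $d$, not depending on $\alpha$ or on the law of $T$, with the following properties. Almost surely, $M_k^\nu$ converges to a strictly positive limit, and $N^{\mu_*}\ge N^\nu(1+cpJ)$ in all but finitely many stages.
\end{lemma}
\begin{proof}
\emph{First construction.} We use it if $d=1$, or if $d=2$ and $\theta\le1/\varepsilon$. Let $s=p/(w\ell)$. Since $s\le2A/(nw)\to0$, we may assume $s\le1/4$. Put $K_i^\mu=\prod_{l\le i\wedge\ell_0}(1+s(\mu-T_l))$ and
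\begin{equation}\label{N1}
N_i^\mu=K_i^{\mu\wedge a}+s\,(\mu-a)^+\Bigl(\sum_{l\le i\wedge\ell_0}K_{l-1}^a\Bigr)J_i^\mu .
\end{equation}
This is strictly positive, continuous and increasing in $\mu$. For $i\le\ell_0$ its increment is $sK_{i-1}^{\mu\wedge a}(\mu-T_i)$. For $i>\ell_0$ its increment is $\lambda(\mu-T_i)$ times the previous value of the second term. In both cases the coefficient of $\mu-T_i$ is predictable and lies in $[0,N^\mu_{i-1}]$. So (\ref{N1}) is a suitable family of the form (\ref{form}), and its final value is also a factor of type 2.

Under (\ref{good}) we have $N_i^\nu=K_i^\nu$. The factors $1+s(\nu-T_l)$ have mean 1. The sum of their variances over the window is at most
\begin{equation}\label{cost1}
Cm\ell s^2\le\frac{Cmp^2}{\theta^2}=\frac{CA^2}{nw^2}\exp\{-(1-12\varepsilon)(\theta^2+2\theta x)\}\le CA^2\rho .
\end{equation}

\emph{Second construction.} We use it if $d=2$ and $\theta>1/\varepsilon$. Then $\ell\ge n/\log^2n$ and $m\le\log^2n$. Put $a'=a+(2-12\varepsilon)\hat\sigma w$. Let $D$ be the event that the sample mean of the stage exceeds $a'$, or that its sample variance differs from $\hat\sigma^2$ by more than $n^{-1/4}$. Let
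$$q(\mu)=\Pb\bigl(\sqrt\ell\,(a'-\mu)/\hat\sigma\bigr)-n^{-1/5}.$$

Once $n$ exceeds an absolute constant, $D$ has probability at least $q(\mu)$ under every law on $[0,1]$ with mean at least $\mu$. Indeed, suppose first that the variance of that law differs from $\hat\sigma^2$ by more than $2n^{-1/4}$. Then $D^c$ has probability $O(\sqrt n/\ell)$ by Chebyshev's inequality. Otherwise its standard deviation is $\hat\sigma(1+O(n^{-1/4}\log^2n))$. The claim then follows from Berry--Esseen and the bound $\sup_u|\Phi(ru)-\Phi(u)|=O(|r-1|)$. Under the true law and (\ref{good}), the same estimates give
\begin{equation}\label{PD}
0\le\P(D)-q(\nu)\le2n^{-1/5}.
\end{equation}

Let $s=p/\Pb((1-7\varepsilon)\theta)$. Using $\Pb(u)\ge cu^{-1}e^{-u^2/2}$ for $u\ge1$ and $(1-7\varepsilon)^2\le1-13\varepsilon$, we find
\begin{equation}\label{s}
s\le Cp\,\theta^{-1}e^{(1-12\varepsilon)\theta^2/2}\le CA/m\to0,
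\end{equation}
with $C$ depending only on $\varepsilon$. So again we may assume $s\le1/4$. Define
\begin{equation}\label{N2}
N^\mu=1-s\1_D+s\,q(\mu\wedge a)+s\,\bigl(q(\mu)-q(\mu\wedge a)\bigr)J_\ell^\mu .
\end{equation}
This is at least $1/2$, continuous and increasing in $\mu$. Under a law with mean at least $\mu$, $J_\ell^\mu$ has mean at most 1 and $D$ has probability at least $q(\mu)$. So (\ref{N2}) is a factor of type 2.

Assume (\ref{good}). For large $n$, the argument of $\Pb$ in $q(\mu_*)$ is at most $(1-7\varepsilon)\theta$. In $q(a)$ and $q(\nu)$ it is at least $(2-13\varepsilon)\theta$. As $\theta>100$, it follows that
\begin{equation}\label{free}
s\,(q(\mu_*)-q(a))\ge p/2 .
\end{equation}
By (\ref{PD}), the variable $N^\nu-1=s(q(\nu)-\1_D)$ has mean $O(n^{-1/5})$ and variance at most $s^2e^{-(2-26\varepsilon)\theta^2}+n^{-1/5}$. By (\ref{s}), the absolute means and the variances sum over the window to at most
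\begin{equation}\label{cost2}
\frac{Cmp^2}{\theta^2}\,e^{-(1-14\varepsilon)\theta^2}+Cmn^{-1/5}\le CA^2\rho+Cn^{-1/5}\log^2n .
\end{equation}

\emph{Verification of the two properties.} All factors are strictly positive, and (\ref{good}) fails only finitely often. By (\ref{A}), the bounds (\ref{cost1}) and (\ref{cost2}) are summable over the windows. We apply Lemma \ref{product} to the factors $1+s(\nu-T_l)$ and $1+s(q(\nu)-\1_D)$, in their order of appearance. It shows that $M_k^\nu$ has a strictly positive limit. It also shows that in all late stages $N^\nu\le2$ and, in the first construction, $K_i^a\ge K_i^\nu\ge1/2$ for all $i$. In such a stage (\ref{N1}) gives
$$N^{\mu_*}-N^\nu\ge\tfrac12\,s\,(1-4\varepsilon)\sigma w\,\ell_0J\ge cpJ,$$
while (\ref{N2}) and (\ref{free}) give $N^{\mu_*}-N^\nu\ge pJ/2$. Since $N^\nu\le2$, the second property follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
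Use the factors of Lemma \ref{first}. At the start of a window $M_n^{\mu_*}\ge M_n^\nu$, by monotonicity. So a.s., for all late windows,
$$M_{n'}^{\mu_*}\ge M_{n'}^\nu\prod_{\rm stages}(1+cpJ),$$
where the product runs over the stages of the window. We may take $c\le1$, and then $\log(1+cpJ)\ge c\log(1+pJ)$. By Lemmas \ref{second} and \ref{first} the right side tends to infinity. Hence, for every $\alpha$, eventually $U_{n'}\le\mu_*$. For every time $i$ in the next window, (\ref{reg}) gives $w_i\ge w\sqrt{n/i}\ge(1-2\varepsilon)w$. Therefore $U_i\le\mu_*\le\nu+\sigma w_i$.
\end{proof}

\begin{remark}
Both halves of the proof use $m_n\to\infty$. For stages that multiply the sample size by a fixed ratio, we have not determined the best constant.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CR} B. Chugg and A. Ramdas, Closed-form empirical Bernstein confidence sequences for scalars and matrices, arXiv:2512.21300 (2025).
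\bibitem{DJ} D. Donoho and J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, \emph{Ann. Statist.} 32 (2004), 962--994.
\bibitem{F} R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, \emph{Ann. Math. Statist.} 35 (1964), 36--72.
\bibitem{GHK} P. Gr\"unwald, R. de Heide and W. Koolen, Safe testing, \emph{J. R. Stat. Soc. Ser. B} 86 (2024), 1091--1128.
\bibitem{H} H. Hendriks, Test martingales for bounded random variables, arXiv:1801.09418 (2018). An extended version is arXiv:2109.08923; section numbers refer to the 2018 paper.
\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, \emph{Ann. Statist.} 49 (2021), 1055--1080.
\bibitem{K} S. Kakutani, On equivalence of infinite product measures, \emph{Ann. of Math.} 49 (1948), 214--224.
\bibitem{OJ} F. Orabona and K.-S. Jun, Tight concentrations and confidence sequences from the regret of universal portfolio, \emph{IEEE Trans. Inform. Theory} 70 (2024), 436--455.
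\bibitem{R} H. Robbins, Statistical methods related to the law of the iterated logarithm, \emph{Ann. Math. Statist.} 41 (1970), 1397--1409.
\bibitem{SR} S. Shekhar and A. Ramdas, On the near-optimality of betting confidence sets for bounded means, arXiv:2310.01547 (2023).
\bibitem{WAR} H. Wang, S. Agrawal and A. Ramdas, Almost sure null bankruptcy of testing-by-betting strategies, arXiv:2602.08888 (2026).
\bibitem{WR} I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, \emph{J. R. Stat. Soc. Ser. B} 86 (2024), 1--27.
\end{thebibliography}

\end{document}
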